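# Which additive penalties suffice for competing with the prunings of a decision tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold and Schapire showed how to predict on-line with absolute loss at most $(1+\epsilon)L_P+O(|P|/\epsilon)$ for every pruning $P$ of a given decision tree, where $L_P$ is the loss of $P$ and $|P|$ is its size. Their size is a code length, and their analysis accepts any other penalty that obeys Kraft's inequality.

We determine how far this penalty can be reduced among *additive* penalties, which are sums of charges on the nodes of the pruning. For every finite tree whose internal nodes have at least two children, and every $0<\epsilon\le1$, we characterize the attainable additive penalties up to a universal constant factor. The lower bound applies to all algorithms. It holds for an ordinary decision tree with fixed 0/1 labels, chosen according to the penalty. A new algorithm matches it for arbitrary node predictors, in time linear in the length of the instance's path.

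The criterion is a bottom-up recursion that can be far more permissive than Kraft's inequality. For example, it suffices to charge $O(1/\epsilon)$ per internal node, whatever the branching factor. We also show that exponential weighting at a fixed learning rate, with any prior, can be worse than optimal by a factor logarithmic in the size of the tree.

## 1. Introduction

Instead of selecting one pruning of a large decision tree, a learner can combine the predictions of all of them. Helmbold and Schapire [10] analyzed this approach for adversarial data. They ran the master algorithm of Cesa-Bianchi et al. [5] with one expert per pruning, and implemented it with the recursion of Buntine [4] and Willems, Shtarkov and Tjalkens [17]. With a suitable learning rate, its loss $L_A$ satisfies

$$L_A\le(1+\epsilon)L_P+\sigma(P)\qquad\text{for every pruning }P,\tag{1}$$

with the penalty $\sigma(P)=O(|P|/\epsilon)$. The size $|P|$ is defined so that $\sum_P2^{-|P|}=1$.

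In this paper we ask which other penalties are possible. One might wish to pay only for internal nodes, or only for subtrees removed, or only for departures from the output of a favorite pruning algorithm. Like $|P|$, all of these penalties are additive over the nodes of $P$. Under logarithmic loss, Kraft's inequality decides which are attainable. Under the absolute loss used in [10], it does not.

We associate with each finite tree and additive function $s$ a number $V$, computed in one pass over the tree, which takes the place of $\log_2\sum_P2^{-s(P)}$. We first show that, if internal nodes have at least two children, there is a fixed labeling on which every algorithm can be forced to suffer

$$L_A\ge(1+\epsilon)L_P+\frac{s(P)+V}{72\,\epsilon}\qquad\text{for some }P.$$

We then give an algorithm, with the same order of running time as Helmbold and Schapire's, for which

$$L_A\le(1+\epsilon)L_P+\frac{25\,(s(P)+V)}{\epsilon}\qquad\text{for every }P.$$

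Both statements hold for $0<\epsilon\le1$. We have not optimized the constants.

Several authors have extended the method of [10]. Takimoto, Maruoka and Vovk [16] treated other losses by dynamic programming, and Pereira and Singer [15] treated prunings of edges. Freund et al. [9] and Luo and Schapire [14] regarded edges as sleeping experts. Their bounds involve the number of leaves of $P$ and a logarithm of the number of edges, in the whole tree or traversed so far. Fan, Kroer and Farina [6] showed that entropic weighting is optimal within logarithmic factors for worst-case regret in tree-form decision problems. None of these works determines how the penalty may vary from one pruning to another.

There are also general theories that do not address computation. Littlestone's dimension [13] governs the optimal loss against a class of functions, including on noisy data [1], [2], [7]. This already yields inefficient algorithms, with bounds independent of the branching factor, for prunings with a given number of internal nodes. Foster, Rakhlin and Sridharan [8] studied comparator-dependent bounds through sequential complexities, and Koolen [12] found the attainable trade-offs for two experts. Our contribution is an explicit criterion for every tree and every additive penalty, together with an efficient algorithm that meets it.

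Thus our main result is that, within a constant factor, any additive penalty attainable for all fixed labelings is attainable efficiently, and even for arbitrary node predictors. We also show that changing the prior in [10] cannot achieve this, and we work out several particular penalties.

## 2. Preliminaries

We use the model of [10]. The *template tree* $\mathcal T$ is a rooted tree. Unless stated otherwise, it is finite and each internal node has at least two children. An *instance* is a path from the root to a leaf, and every such path may occur. The subtree rooted at $u$ is $\mathcal T_u$.

A *pruning* $P$ is obtained by turning some internal nodes into leaves and deleting their descendants. We call the internal nodes of $P$ its *splits*. The leaves of $P$ that are internal in $\mathcal T$ are its *cuts*. The size $|P|$ used in [10] is the number of splits plus the number of cuts.

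Each node holds a *mini-expert*. In a trial, the learner sees an instance and a prediction $\mathrm{pred}(u)\in[0,1]$ from each node $u$ on it. The learner predicts $\hat y\in[0,1]$, sees $y\in\{0,1\}$, and loses $|\hat y-y|$. A pruning predicts with the mini-expert at its unique leaf on the instance. The total losses are $L_A$ and $L_P$. For a randomized learner, $L_A$ is the expected loss on a sequence fixed in advance.

In general the mini-experts may change their predictions arbitrarily. A *fixed labeling* is the special case in which each node always predicts the same bit, known to the learner.

A function $s$ on prunings is *additive* if there are real numbers $a(u)$ and $b(u)$ such that

$$s(P)=\sum_{u\text{ split in }P}a(u)+\sum_{u\text{ leaf of }P}b(u).\tag{2}$$

A constant term can be included by adding it to both charges of the root. We also apply (2) to prunings of $\mathcal T_u$.

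We write $[t]=\min(1,\max(0,t))$. Running times count arithmetic operations, exponentials, logarithms and mini-expert predictions at unit cost.

## 3. A replacement for Kraft's inequality

Fix an additive function $s$. Working from the leaves up, we give every node a *value* $V(u)$ and a *load*. A leaf of $\mathcal T$ has value $-b(u)$ and load $0$. For an internal node $u$, with $v$ ranging over its children, put

$$S(u)=-a(u)+\sum_vV(v),\qquad g(u)=S(u)+b(u),\qquad \mu(u)=2^{-g(u)}+\max_v\mathrm{load}(v).$$

The node is then of exactly one of three types. The last two columns of the table list its *normalized charges*, $\bar a(u)=V(u)-S(u)$ and $\bar b(u)=V(u)+b(u)$.

| Type | Condition | $V(u)$ | Load | $\bar a(u)$ | $\bar b(u)$ |
|---|---|---|---|---|---|
| stop | $g(u)\le-1$ | $-b(u)$ | $0$ | $-g(u)$ | $0$ |
| pass | $\mu(u)\le1/2$ | $S(u)$ | $\mu(u)$ | $0$ | $g(u)$ |
| carry | otherwise | $S(u)+2$ | $0$ | $2$ | $g(u)+2$ |

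Leaves of $\mathcal T$ have $\bar b(u)=0$, and all normalized charges are nonnegative. We write $V$, or $V_s$, for the value of the root.

For comparison, the logarithm of the Kraft sum would be computed by the rule $V(u)=S(u)+\log_2(1+2^{-g(u)})$. Under that rule, the small contributions of nodes with large $g(u)$ add up over the entire tree. Our rule holds these contributions back as load, and pays only when enough load accumulates along a single path.

The recursion produces the following structure, which is all that our algorithm will need. A *marking* declares each internal node to be either a *gate* or a *pass node*, and assigns a number $g(u)$ to each pass node. A *run* is a downward path consisting of pass nodes. We require

$$\sum_{u\in R}2^{-g(u)}\le\frac12\qquad\text{for every run }R.\tag{3}$$

In particular, $g(u)\ge1$ at pass nodes. The *marked size* of a pruning is

$$\kappa(P)=\#\{\text{gates split in }P\}+\sum_{\text{pass nodes }u\text{ cut in }P}g(u).$$

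Let $\bar s$ denote the additive function with charges $\bar a$ and $\bar b$.

**Lemma 1.**

1. *Every pruning $P$ of $\mathcal T_u$ satisfies $\bar s(P)=s(P)+V(u)$.*
2. *Taking the stop and carry nodes as gates gives a marking with $\kappa(P)\le s(P)+V$ for every pruning $P$ of $\mathcal T$.*

**Proof:** At a split $w$, the difference $\bar a(w)-a(w)$ is $V(w)$ minus the values of the children of $w$. At a leaf $w$, the difference $\bar b(w)-b(w)$ is $V(w)$. These differences telescope to $V(u)$, proving part 1.

By induction, the load of a pass node is the largest sum of $2^{-g}$ over a run starting at that node. This gives (3). Every gate has $\bar a\ge1$ and every pass node has $\bar b=g$, so $\kappa\le\bar s$. □

## 4. A lower bound with fixed labels

Give label 0 to the pass and carry nodes. Give label 1 to the stop nodes and the leaves of $\mathcal T$. We show that this labeling is hard for every algorithm.

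We begin with a noise-free game, which is a version of Littlestone's mistake trees [13] with penalties. A *strategy at $u$* adaptively asks for the labels of instances through $u$, and an opponent answers with arbitrary bits. After a bounded number $q$ of questions, the strategy must name a pruning $P$ of $\mathcal T_u$ that agrees with all the answers. Both $q$ and $P$ may depend on the answers. The strategy's *profit* is $9q-\bar s(P)$.

Since labels are fixed, a question about one node can use up the uncertainty in a subtree below it. We avoid this by asking only questions that miss the subtrees still to be played. Where that might be impossible, there is a surplus from below to spend instead.

**Lemma 2.** *At every node there is a strategy whose profit is always at least 0. At a carry node there is one whose profit is always at least 2.*

**Proof:** We use induction on the height of $u$. If $u$ is a stop node or a leaf of $\mathcal T$, ask nothing and name the one-node pruning. The profit is 0.

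Otherwise, define the *frontier* of $u$ to consist of the first node strictly below $u$ that is not a pass node, on each instance through $u$. Frontier nodes that are not carry nodes have label 1 and $\bar b=0$.

One available strategy plays at each frontier node in turn and joins the resulting prunings. Since pass nodes have $\bar a=0$, its profit is the sum of the frontier profits minus $\bar a(u)$. If $u$ is a pass node, this is at least 0. If $u$ is a carry node with at least two carry nodes on its frontier, it is at least $2+2-2=2$.

It remains to treat a carry node $u$ with at most one carry node on its frontier. Call that node $w$, if it exists. Since $\mu(u)>1/2$, there is a downward path $u=v_1,v_2,\dots,v_k$ in which $v_2,\dots,v_k$ are pass nodes and

$$\sum_{i=1}^k2^{-g_i}>\frac12,\qquad\text{where }g_i=g(v_i).\tag{4}$$

For $i\le k$, let $P_i$ be the pruning whose leaves are $v_i$ and the frontier nodes not below $v_i$. Let $P_{k+1}$ have the whole frontier as its leaves, and put $g_{k+1}=0$. Apart from any charge at $w$, the normalized charges of $P_i$ sum to $2+g_i$.

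An *exit at $j$* is an instance that passes through $v_j$, avoids $w$, and, if $j<k$, avoids $v_{j+1}$. On an exit at $j$, the pruning $P_i$ predicts 0 if $i\le j$ and predicts 1 if $i>j$.

There is an exit at $k$, because $v_k$ has two children and $w$ lies in at most one of their subtrees. Each $v_j$ with $j<k$ has a child other than $v_{j+1}$, and the subtrees of these children are disjoint. Hence at most one index has no exit.

Since $\sum_{r\ge1}1/(2r(r+1))=1/2$, inequality (4) gives an $r$ for which the $r$th largest of the numbers $2^{-g_1},\dots,2^{-g_k}$ exceeds $1/(2r(r+1))$. So there are $r$ indices $i\le k$ with

$$g_i<\log_2\bigl(2r(r+1)\bigr).$$

Take these indices, together with $k+1$, as candidates. If $r\ge2$, discard the candidate $i\le k$ that has no exit, if there is one. At least $\max(2,r)$ candidates remain. Any two of them, $i<i'$, are separated by an exit at some $j$ with $i\le j<i'$: take $j=i$ if $r\ge2$, and $j=k$ if $r=1$.

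Put $q=\lfloor\log_2\max(2,r)\rfloor$ and keep exactly $2^q$ candidates. Binary search using exits takes exactly $q$ questions. Whatever the answers, it ends at a candidate $i$ for which $P_i$ agrees with all of them. Since $r+1\le2^{q+1}$, we have $g_i\le2q+3$.

If $w$ is a leaf of $P_i$, now play the strategy at $w$ and attach the pruning it names. This adds nonnegative profit, and it preserves the earlier answers because exits avoid $w$. The total profit is at least

$$9q-(2+g_i)\ge7q-5\ge2.\qquad\square$$

To obtain the dependence on $\epsilon$, we replace each question by a block of random outcomes, in the manner of Ben-David, Pál and Shalev-Shwartz [2]. Let $n=\lceil1/(2\epsilon)\rceil$ and run the strategy at the root. When it asks about an instance, present that instance repeatedly, with independent fair bits as outcomes, until one bit leads the other by $n$. Give the leading bit to the strategy as its answer.

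The length $\tau$ of a block is the time a simple random walk takes to reach $\pm n$, so $\mathbb E\tau=n^2$. Any learner has expected loss $n^2/2$ in the block. The pruning $P$ that is finally named agrees with the answer, so it loses $(\tau-n)/2$. Given the past, the expected contribution of the block to $L_A-(1+\epsilon)L_P$ is therefore

$$\frac{n^2}2-(1+\epsilon)\frac{n^2-n}2=\frac n2\bigl(1-\epsilon(n-1)\bigr)\ge\frac n4\ge\frac1{8\epsilon}.$$

The total number $q$ of blocks is bounded, so summing over blocks gives

$$\mathbb E\Bigl(L_A-(1+\epsilon)L_P-\frac q{8\epsilon}\Bigr)\ge0.$$

Some finite sequence makes the quantity in parentheses nonnegative. On every sequence, $9q\ge s(P)+V$ by Lemmas 1 and 2. This proves our lower bound.

**Theorem 1.** *Let $\mathcal T$ be a finite tree whose internal nodes have at least two children, and let $s$ be additive. There is a fixed labeling such that, for every $0<\epsilon\le1$ and every algorithm, some finite sequence and some pruning $P$ satisfy*

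$$L_A\ge(1+\epsilon)L_P+\frac{s(P)+V_s}{72\,\epsilon}.$$

When $\epsilon\ge1/2$, the construction has $n=1$ and $L_P=0$. That case of the bound therefore survives any increase in the coefficient of $L_P$.

## 5. An efficient algorithm that meets the bound

We now give an algorithm that attains the penalty $25\kappa(P)/\epsilon$ for any marking. In this section a node may have just one child. The tree may also be infinite, provided each instance is a finite path.

Each node on the instance stops with some probability and otherwise defers to its child. Each also reports a surrogate loss to its parent. Decompositions into local learners of this kind appear in [16], [18].

Initially, gates stop with probability 1 and pass nodes with probability 0. A purely multiplicative weight could never leave 0, so a pass node uses a multiplicative weight minus an offset. Shifted weights were used by Buchbinder et al. [3], and strong protection of a default expert was studied by Kapralov and Panigrahy [11].

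Offsets make the prediction less stable. Condition (3) bounds their sum on one run, but an instance can cross many runs. Our remedy is to remove the offsets from a run as soon as a gate directly below it begins to defer substantially. By then the gate has gained enough on its own mini-expert to pay for the removal.

Put $\eta=\epsilon/(2(1+\epsilon))\le1/4$. Each internal node has a state $z_u$, a constant $\delta_u$ and an offset $o_u$. It stops with probability $H_u(z_u)$, where

$$H_u(z)=[\delta_ue^z-o_u].$$

The algorithm is given in Figure 1.

```
Input: a marked tree and ε in (0,1].   Set η = ε/(2(1+ε)).
Initially z_u = 0 at every internal node, and
    each gate is closed, with δ_u = 1 and o_u = 0;
    each pass node has δ_u = o_u = 2^(−g(u))/4.

For each instance u_1, ..., u_k (root to leaf):

  Predict:
    h_i = H_{u_i}(z_{u_i}) for i < k,  and h_k = 1
    r_i = (1−h_1)···(1−h_{i−1})
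    ρ   = Σ_i r_i h_i pred(u_i)
    ŷ   = [ (ρ−η)/(1−2η) ]

  Update, only if |ρ−y| > η:
    ℓ_i = |pred(u_i) − y|,  and Λ_k = ℓ_k
    For i = k−1 down to 1, with u = u_i:
        d   = η(Λ_{i+1} − ℓ_i)
        Λ_i = Λ_{i+1} − (1/η)·(integral of H_u from z_u to z_u+d)
        z_u = z_u + d
    For each closed gate w on the instance with z_w ≤ −ln 2:
        declare w open and set z_w = 0
        for each u with o_u > 0 in the longest run (if any)
        ending at the parent of w, set o_u = 0 and z_u = 0
```

*Figure 1.* The algorithm for a marked tree.

The integrals have closed forms, and the runs examined in one trial are disjoint. A trial therefore takes time $O(k)$.

We first show that the root's surrogate loss covers the learner's loss.

**Lemma 3.** *In a trial without an update, the learner loses nothing. In a trial with an update, $(1-2\eta)|\hat y-y|\le\Lambda_1$.*

**Proof:** Put $m=|\rho-y|=\sum_ir_ih_i\ell_i$. For either outcome, $|\hat y-y|=[(m-\eta)/(1-2\eta)]$. This proves the first claim and reduces the second to $\Lambda_1\ge m-\eta$.

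Write $o_i$ for the offset of $u_i$ at the start of the trial. Let $\bar h_i$ be the average of $H_{u_i}$ over the interval of integration, with $\bar h_i=h_i$ if $d=0$. Then

$$\Lambda_i=\bar h_i\ell_i+(1-\bar h_i)\Lambda_{i+1}.$$

By induction, every $\Lambda_i$ lies in $[0,1]$, and so $|d|\le\eta$.

The function $H_u(z)+o_u$ equals $\delta_ue^z$ clipped to the interval from $o_u$ to $1+o_u$. Its logarithm is therefore 1-Lipschitz. Since $e^t-1\le1.2t$ for $0\le t\le1/4$, averaging gives $|\bar h_i-h_i|\le0.6\eta(h_i+o_i)$. Hence

$$\Lambda_i\ge h_i\ell_i+(1-h_i)\Lambda_{i+1}-0.6\eta(h_i+o_i).$$

Multiplying by $r_i$ and summing over $i<k$ yields

$$\Lambda_1\ge m-0.6\eta\sum_{i<k}r_i(h_i+o_i).\tag{5}$$

We have $\sum_ir_ih_i\le1$. To bound the offset terms, consider the maximal runs along the instance that contain a nonzero offset. By (3), each has total offset at most $1/8$.

None of these runs is followed by an open gate, since opening that gate would have removed all its offsets. Each is thus followed by the final leaf or by a closed gate, and a closed gate stops with probability greater than $1/2$. So $r_i\le2^{-(j-1)}$ throughout the $j$th such run, and $\sum_ir_io_i\le1/4$. Now (5) gives $\Lambda_1\ge m-0.75\eta$. □

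Let $\Lambda(u)$ and $L(u)$ be the total surrogate loss and total mini-expert loss of $u$, over the trials with an update whose instances pass through $u$. These are equal at leaves of $\mathcal T$. For an internal node, define

$$X(u)=\eta\Bigl(\Lambda(u)-\sum_{v\text{ child of }u}\Lambda(v)\Bigr),\qquad Y(u)=\eta\bigl(\Lambda(u)-L(u)\bigr).$$

These are the node's scaled regrets to splitting and to cutting.

**Lemma 4.**

1. *A gate has $X(u)\le2$ and $Y(u)\le0$. If it is open, then $Y(u)\le-1/8$.*
2. *A pass node has $Y(u)\le3g(u)$. It has $X(u)\le0$ if it retains its offset, and $X(u)\le\delta_u$ otherwise.*

**Proof:** An update moving the state from $z$ to $z+d$ adds $-\int_z^{z+d}H_u$ to $X(u)$ and $\int_z^{z+d}(1-H_u)$ to $Y(u)$. Each node is reset at most once, so its history has at most two phases. Within a phase, $H_u$ is a fixed function and the state starts at 0. A phase ending in state $z$ therefore contributes

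$$-\int_0^zH_u\ \text{ to }X(u),\qquad\int_0^z(1-H_u)\ \text{ to }Y(u).$$

At a gate, $H_u(z)=\min(1,e^z)$. The first contribution is at most 1 and the second is at most 0. If the gate is open, its first phase ended with $z\le-\ln2$. That phase contributed at most $-(\ln2-1/2)<-1/8$ to $Y(u)$.

At a pass node, write $\delta=\delta_u\le1/8$. In the first phase, $H_u$ vanishes on $z\le0$, so the contribution to $X(u)$ is at most 0. In the second phase it is at most $\int_{-\infty}^0\delta e^z\,dz=\delta$. In both phases $H_u(z)\ge[\delta e^z-\delta]$, so each contributes to $Y(u)$ at most

$$\int_0^\infty\bigl(1-[\delta e^z-\delta]\bigr)\,dz=(1+\delta)\ln(1+1/\delta)-1\le\ln(1/\delta)-0.6.$$

The inequality holds because $\ln(1+\delta)+\delta\ln(1+1/\delta)$ is increasing and is below $0.4$ at $\delta=1/8$. Finally, since $g(u)\ge1$,

$$\ln(1/\delta)-0.6=(g(u)+2)\ln2-0.6\le1.5\,g(u).\qquad\square$$

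Now fix a pruning $P$. Only finitely many nodes have been visited, and telescoping gives

$$\eta\Bigl(\Lambda(\mathrm{root})-\sum_{u\text{ leaf of }P}L(u)\Bigr)=\sum_{u\text{ split in }P}X(u)+\sum_{u\text{ cut in }P}Y(u).\tag{6}$$

We must account for the pass nodes that are split in $P$ and have lost their offsets, since $\kappa(P)$ charges nothing for them. Such a node $v$ lies in a run ending at the parent of an open gate $w$. Walk from $v$ toward $w$. Either we reach $w$ within $P$, or we first meet a pass node that is cut in $P$. Transfer the amount $\delta_v$ to the node at which the walk ends.

All nodes transferring to a given node lie in one run, so that node receives at most $1/8$. After the transfers, Lemma 4 bounds the terms on the right of (6) as follows:

- A split pass node contributes at most 0.
- A split gate contributes at most $2+1/8$.
- A cut gate contributes at most 0, since it receives a transfer only if it is open.
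- A cut pass node contributes at most $3g(u)+1/8\le\frac{25}8g(u)$.

Thus (6) is at most $\frac{25}8\kappa(P)$. The sum of $L(u)$ over the leaves of $P$ is at most $L_P$, so Lemma 3 gives

$$(1-2\eta)L_A\le L_P+\frac{25\,\kappa(P)}{8\eta}.$$

Since $1/(1-2\eta)=1+\epsilon$ and $(1+\epsilon)/\eta\le8/\epsilon$, we have the following bound.

**Theorem 2.** *For every marked tree, every $0<\epsilon\le1$, arbitrary mini-experts and every sequence, the algorithm of Figure 1 satisfies*

$$L_A\le(1+\epsilon)L_P+\frac{25\,\kappa(P)}\epsilon$$

*for every pruning $P$. Its time per trial is linear in the length of the instance. With the marking of Lemma 1, the penalty is at most $25(s(P)+V_s)/\epsilon$.*

Applying Theorems 1 and 2 to $s=72\epsilon\sigma$ gives our main result.

**Theorem 3.** *Let $\mathcal T$ be a finite tree whose internal nodes have at least two children. Let $\sigma$ be additive, let $0<\epsilon\le1$, and put $s=72\epsilon\sigma$.*

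1. *If $V_s>0$, there is a fixed labeling for which no algorithm guarantees (1).*
2. *If $V_s\le0$, the algorithm of Figure 1 guarantees (1) with $1800\,\sigma$ in place of $\sigma$, for arbitrary mini-experts.*

*The value $V_s$ and the marking are computed in time linear in the size of $\mathcal T$. Each trial then takes time linear in the length of the instance.*

## 6. The price of using a prior

We next show that no choice of prior in [10] gives Theorem 3. The argument concerns the actual loss of the master algorithm, so a sharper analysis would not help.

That algorithm starts from prior weights $w_P$ summing to 1 and has a parameter $\beta$, which we take in $(0,1)$. When predictions are bits, it multiplies the weight of each mistaken pruning by $\beta$ and leaves the other weights unchanged. If a fraction $r$ of the weight predicts 1, its prediction is at least

$$1+\frac{\ln((1-r)\beta+r)}{2\ln(2/(1+\beta))},$$

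which is at least $1/2$ when $r\ge1/2$.

Let $R$ be the one-node pruning, and consider any $M\ge4$ other prunings. All outcomes below are 0.

Suppose first that $w_R\le M^{-1/2}$. Repeat one instance, with the root predicting 0 and all other nodes predicting 1. Then $R$ has no loss. After $j$ trials, the weight predicting 1 is at least $\beta^j/2$, and the weight predicting 0 is at most $M^{-1/2}$.

Suppose instead that $w_R>M^{-1/2}$. One of the $M$ prunings, say $P$, has $w_P\le1/M$. Sweep repeatedly through all instances, with the root and the leaves of $P$ predicting 0 and all other nodes predicting 1. Every pruning other than $R$ and $P$ errs in each sweep, so eventually their total weight is at most $1/M$. Now switch the root's prediction to 1 and repeat one instance. The pruning $P$ still has no loss. After $j$ further trials, the weight predicting 1 is at least $\beta^jM^{-1/2}$, and the weight predicting 0 is at most $2/M$.

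In both cases the master algorithm loses at least $1/2$ for every integer $j\ge0$ with $\beta^j\ge2M^{-1/2}$. Counting these integers proves the following.

**Theorem 4.** *Fix a finite tree, any prior, any $\beta\in(0,1)$, and any $M\ge4$ prunings other than $R$. There is a sequence, with time-varying mini-experts, on which $R$ or one of these prunings has zero loss, while the master algorithm loses at least*

$$\frac{\ln(M/4)}{4\ln(1/\beta)}.$$

For example, take the complete binary tree of depth $D\ge3$. Make the root a gate, and make every other internal node of height $j$ a pass node with $g=\log_2(2j(j+1))$. This satisfies (3). We have $\kappa(R)=0$, and the $2^{D-1}$ prunings with a single cut at height 1 have $\kappa=3$.

With $\epsilon=1$, our algorithm loses at most 75 whenever one of these prunings is perfect. For fixed $\beta$ and every prior, the master algorithm loses $\Omega(D)$ on some such sequence. The gap is logarithmic in the number $N$ of nodes.

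Apart from an additive constant, the gap is never of larger order. A pruning is determined by its set of split gates and cut pass nodes. This set has some size $d(P)\le\kappa(P)$, and $\sum_PN^{-d(P)}\le(1+1/N)^N<e$. Hence some prior has $\ln(1/w_P)\le\kappa(P)\ln N+1$. The master algorithm's penalty is $\ln(1/w_P)/(2\ln(2/(1+\beta)))$ [5], [10].

## 7. Further applications and extensions

**Starting from a chosen pruning.** Let $\mathcal T$ have depth $D\ge1$, and let $P_0$ be any pruning, such as one selected on training data. Make the splits of $P_0$ pass nodes with $g=\log_2(2D)$, and make all other internal nodes gates. Theorem 2 gives the penalty

$$\frac{25}\epsilon\Bigl(\#\{\text{splits of }P\text{ not split in }P_0\}+\log_2(2D)\cdot\#\{\text{cuts of }P\text{ split in }P_0\}\Bigr).$$

This is independent of the branching factor and vanishes at $P_0$. The choice $P_0=R$ charges only for splits, and $P_0=\mathcal T$ charges only for cuts. Both of these prices are optimal on every tree.

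**Corollary 1.** *Let $\mathcal T$ be as in Theorem 3, with depth $D\ge1$, and require (1) for every fixed labeling. If only splits are charged, the least uniform price per split is $\Theta(1/\epsilon)$. If only cuts are charged, the least uniform price per cut is $\Theta(\log(2D)/\epsilon)$.*

**Proof:** The upper bounds were just given. For the lower bounds we apply part 1 of Theorem 3.

Suppose $s$ charges $\alpha<1$ per split. Then $V(u)=\bar b(u)\ge0$ at every node, so the root has $g\ge-\alpha>-1$. It is not a stop node, and hence $V\ge1$.

Suppose $s$ charges $\alpha$ per cut, where $0\le\alpha<\log_2(2D)$. Since $\bar a\ge0$, each node's value is at least the sum of its children's values. All values are thus nonnegative, and there are no stop nodes. If there were no carry nodes, all values would be 0 and the root would have load $D2^{-\alpha}>1/2$, which is impossible. Hence $V\ge2$. □

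**Paying only for changes in prediction.** A particular labeling can be easier than the worst one. Suppose each node has a fixed prediction $p(u)\in[0,1]$. Let $\mathrm{var}(P)$ be the sum of $|p(u)-p(\mathrm{parent}(u))|$ over the non-root nodes of $P$.

**Corollary 2.** *For fixed predictions and $0<\epsilon\le1$, a randomized algorithm attains (1) in expectation with $\sigma(P)=25\,\mathrm{var}(P)/\epsilon$. Its time per trial is linear in the length of the instance.*

**Proof:** Draw $\theta$ uniformly from $[0,1]$, once, and label $u$ with 1 exactly when $p(u)>\theta$. Call a node a *change* if its label differs from its parent's. Replace each instance by its list of changes, followed by a copy of its leaf. These lists form a forest. Make each change a gate that predicts the label of its parent in $\mathcal T$, let each leaf copy predict its own label, and run Figure 1 on every tree of the forest.

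Splitting exactly the changes that belong to $P$ reproduces the rounded predictions of $P$. Their expected loss is $L_P$, and the expected number of changes in $P$ is $\mathrm{var}(P)$. Sum Theorem 2 over the forest and average over $\theta$. □

**Several rules at a node.** Helmbold and Schapire also allow $n$ mini-experts per node, with the comparator choosing one at each leaf. Replacing each node by a path of $n$ nodes turns these comparators into ordinary prunings.

The new tree has nodes with one child, but Lemma 2 used branching only to find exits. With time-varying mini-experts, an exit at $j$ can be replaced by any instance through $v_k$ on which $v_1,\dots,v_j$ predict 0 and all deeper nodes predict 1. Theorem 3 therefore extends to penalties with a separate charge for each rule at each leaf. In this extension, part 1 uses time-varying mini-experts, and the running time is multiplied by $n$.

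**Logarithmic loss.** Our improvements depend on the loss function. Under logarithmic loss, with arbitrary mini-experts, an adversary can ask from the top down whether each reached internal node is a cut. It lets that node predict 0 and all deeper nodes predict 1. Each pruning then has zero loss on its own sequence of answers, and these sequences form a prefix-free set. The learner's probabilities for them sum to at most 1, so any attainable penalty, measured in bits, obeys $\sum_P2^{-\sigma(P)}\le1$.

Our characterization concerns additive penalties, a given $\epsilon$, and the worst labeling. It leaves open the best constants, the attainable penalties for each individual labeling, and the corresponding question for bounds that adapt to $\epsilon$, as those of [14] do.
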